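# The Price of Making Fairness Markovian in Reinforcement Learning for Network Utility Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A convenient way to obtain fairness from reinforcement learning is to keep a statistic of past rewards, use it to adjust the reward, and hand the resulting Markov decision process to a standard learner. We determine what this costs, over all statistics and all adjustments. The decisive quantity is the margin: how close to optimal the learner must come before its policy is guaranteed to be fair. For $K$ users and accuracy $\varepsilon$, the best margin is $K^{-\Theta(1/\varepsilon)}$ for α-fairness with rewards bounded away from zero, and $K^{-\Theta(\varepsilon^{-2}\log K)}$ for max-min fairness. These rates are the same for every memory size between $O(\log K)$ and $K^{0.99}$ bits. In multi-cell scheduling, unless the number of memory states or the inverse margin is $\exp(\Omega(K^{1/4}))$, a near-optimal policy can leave 99% of the users with less than 1% of their fair share. The optimal margin is attained by running a multiplicative reward adjustment backwards in time.**

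## I. Introduction

A fairness utility is a nonlinear function of the users' average rewards, whereas standard reinforcement learning (RL) maximizes a single average reward. Chen, Wang and Lan [1] proposed to bridge the two by multiplying each user's reward by the marginal utility of its running average, as gradient schedulers do [2], [3]. They analyze the method through an underlying Markov decision process (MDP), whose state is the network state together with a statistic $h$ of past rewards. Their aim is to let the guarantees of standard RL carry over to fairness.

Their theorem concerns stationary points, for policies that ignore $h$. It does not say that solving the underlying MDP produces a fair policy. Later work places the statistic in the learner's state, so that any standard algorithm applies [4]–[7]. These formulations keep one accumulator per user, so their state space is exponential in the number $K$ of users.

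This paper asks whether some better statistic and adjustment can turn fairness into a standard MDP at polynomial cost. There are two costs. One is the number of values of the statistic. The other is the *margin*, the optimality gap below which every policy is fair. A regret or sample-complexity bound certifies fairness only after it has pushed the learner's gap below the margin.

The answer is no, and we identify the exponent up to a constant factor. Write $R=1/\varepsilon$ for α-fairness and $R=\varepsilon^{-2}\ln K$ for max-min fairness. Our results are the following.

- **The optimal margin is $K^{-\Theta(R)}$.** No statistic of at most $K^{0.99}$ bits does better (Theorem 2). A statistic with $O(KR^4)$ values attains it, whatever the size of the network's state and action spaces (Theorem 1). The bounds match for all small $\varepsilon$ down to an inverse power of $K$.
- **Even avoiding starvation is expensive.** In a multi-cell network it requires $\exp(\Omega(K^{1/4}))$ memory states or inverse margin. A deterministically updated statistic needs $\Omega(K)$ bits even when the learner is exactly optimal (Theorem 3).
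- **The cost comes from showing the statistic to the policy.** For policies that ignore it, as in [1], memory and inverse margin can both be polynomial (Remark 2).

## II. Related Work

**Learning with Changing Weights.** Gradient scheduling is optimal when channel states are uncontrolled [2], [3], [8]. For MDPs, concave utilities can be optimized by repeatedly changing the reward weights [9]–[11]. These methods need a learner that copes with changing rewards. They do not produce one fixed MDP.

**Restoring the Markov Property.** A fixed reward on the original states cannot express fairness in general [10], [12]. Augmenting the state with accumulated rewards is studied in [4], [5], [7]. The planner of [5] is exponential in $K$. Discounting the past removes the dependence on the horizon but leaves a $K$-dimensional grid [6]. State augmentation has also been applied to constrained average-reward learning [13]. Our adjusters are probabilistic reward machines [14], [15], and our requirement is a quantitative form of optimality-preserving translation [16]. We know of no earlier lower bound that covers all such translations of fairness.

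**Techniques.** The construction uses the standard analyses of Frank–Wolfe [17] and multiplicative weights [18]. It breaks ties at random, in the spirit of the isolation lemma [19]. Incentives that shrink geometrically over rounds also occur in rational proofs [20]. The nested instances of Section V are inspired by Nemirovski's lower bound for parallel optimization [21], and the max-min calculation follows Klein and Young [22]. What we add is the reversal of time in Section IV and the comparison of value functions in Lemmas 4 and 5. Together they convert numbers of iterations into margins, in both directions.

## III. Problem Formulation

An *environment* is a finite weakly communicating MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$ and reward vector $r(s,a)\in[0,1]^K$, where $K\ge2$. Let $X$ be the polytope of mean reward vectors of its stationary state-action distributions, and let
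$$\sigma(w)=\max_{x\in X}\langle w,x\rangle .$$
For each $w$ there is a function $H_w$ satisfying the optimality equation [23]
$$\sigma(w)+H_w(s)=\max_a\Big\{\langle w,r(s,a)\rangle+\sum_{s'}P(s'|s,a)H_w(s')\Big\}.\tag{1}$$
We fix $D\ge1$ and consider environments in which $H_w$ can be chosen with values in $[0,D]$ whenever $w\ge0$ and $\|w\|_1\le1$. This includes every MDP of diameter at most $D$.

The goal is to approach $F^*=\max_{x\in X}F(x)$. We consider the *max-min* utility $F(x)=\min_kx_k$ and the *regular* utilities
$$F(x)=\frac1K\sum_kU(x_k),\qquad \frac1\Gamma\le U'\le1,\quad -L\le U''\le-\lambda<0\ \text{ on }[0,1].$$
Let $U_\alpha$ be the α-fair utility, with $U_\alpha'(x)=x^{-\alpha}$. For $0<\alpha<\infty$ and $c>0$, the function $U(x)=c^\alpha U_\alpha(c+x)$ is regular. It describes α-fairness for rewards in $[c,1+c]$. Corollary 1 and Theorem 3 treat unshifted utilities. We set $R=1/\varepsilon$ in the regular case and $R=\varepsilon^{-2}\ln K$ in the max-min case. Implied constants may depend on $\Gamma,L,\lambda$.

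An *adjuster* consists of $n$ memory states $h$, an initial memory state, an update kernel $Q(h'|h,r)$ and an adjusted reward $\hat r(h,r)\in[0,1]$. Both $Q$ and $\hat r$ may depend arbitrarily on the reward vector. With an environment, it forms an ordinary MDP on the states $(s,h)$, called the *underlying MDP*.

For a stationary policy $\pi(a|s,h)$, let $\hat\rho_\pi$ and $x_\pi$ be the long-run expected averages of $\hat r$ and $r$ from the initial state. Let $\hat\rho^*=\max_\pi\hat\rho_\pi$.

A *scheme* is a distribution over adjusters. It may depend on $K,F,\varepsilon,D$, but not otherwise on the environment. It has **margin $\gamma$ at accuracy $\varepsilon$** if, for every environment, with probability at least $2/3$ over the adjuster, all stationary policies satisfy
$$\hat\rho_\pi\ge\hat\rho^*-\gamma\quad\Longrightarrow\quad F(x_\pi)\ge F^*-\varepsilon.\tag{2}$$

## IV. Reward Adjustment and Analysis

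The adjustment of [1] weights user $k$ by $U'$ of its *past* average, so all $K$ averages must be stored. We weight it by $U'$ of its *future* average. The memory then needs to follow only one randomly chosen user, since the value function accounts for all possible choices.

A policy could raise this weight by starving the user being followed. To prevent that, the adjuster abandons the user with high probability at each stage. Manipulation is then worth much less than the incentive of the current stage.

### A. Multiplicative Adjustment in Reverse Time

Fix $\delta\in(0,1/10]$, $\beta\in(0,1/3]$ and an integer $N\ge1/\delta$. Take positive integers $a_1,\dots,a_N$, and put $a_0=1$, $A_\ell=a_1+\dots+a_\ell$ and $A=A_N$. Take nonincreasing *scores* $\phi_1,\dots,\phi_N:\mathbb Z_{\ge0}\to(0,1]$ such that
$$\phi_u(j)\le\Gamma\phi_\ell(j),\qquad\phi_u(j)\le\Gamma\phi_u(j+a_\ell)\qquad\text{for all }u,\ell,j.\tag{3}$$
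With $\phi_{\min}=\min_u\phi_u(A)$, define
$$\eta=\frac{\delta}{\Gamma N},\quad\iota=\frac{\beta\delta\eta}{2NK},\quad\kappa=\frac{\iota\delta}{2K\Gamma},\quad\gamma=\frac{\delta\kappa^N\phi_{\min}}{2A},\quad p=\frac{\gamma}{6D}.\tag{4}$$

A memory state consists of a *level* $\ell\in\{0,\dots,N\}$ and a *record*. The record is either blank or a triple $(u,k,j)$. Here $u>\ell$ is the level at which it was opened, $k$ is a user, and $j\in\{0,\dots,A_{u-1}-A_\ell\}$ is a counter. There are $O(KN^2A)$ memory states.

**Algorithm 1** Reverse-Time Adjuster

1. Draw and fix independent $\xi_{\ell,k}$ with $\ln\xi_{\ell,k}$ uniform on $[-\delta,0]$. Start at level $N$ with a blank record.
2. At each step, pay $\hat r=\phi_u(j)$ if the level is $0$ and the record is $(u,k,j)$. Otherwise pay $0$.
3. At level $\ell$, a *tick* occurs independently with probability $p/a_\ell$. Without a tick the memory is unchanged.
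4. On a tick at level $0$, return to level $N$ with a blank record.
5. On a tick at level $\ell\ge1$ with current reward $r$, move to level $\ell-1$ and do exactly one of the following:
   - for each $k$, with probability $\delta\xi_{\ell,k}r_k/K$, write the record $(\ell,k,0)$;
   - with probability $\kappa$, keep the record and, if it is $(u,k,j)$, add $a_\ell$ to $j$ with probability $r_k$;
   - with the remaining probability, erase the record.

We first solve the underlying MDP as if any point of $X$ could be chosen in each memory state. Blank records get value $0$, and $v_0(u,k,j)=\phi_u(j)$. For $\ell=1,\dots,N$ and $h=(\ell,(u,k,j))$, define
$$\begin{aligned}W^{(\ell)}_k&=\delta\xi_{\ell,k}\,v_{\ell-1}(\ell,k,0)/K,\\W(h)&=W^{(\ell)}+\kappa\big[v_{\ell-1}(u,k,j+a_\ell)-v_{\ell-1}(u,k,j)\big]e_k,\\v_\ell(u,k,j)&=\kappa v_{\ell-1}(u,k,j)+\sigma(W(h))-\sigma(W^{(\ell)}).\end{aligned}\tag{5}$$
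For the blank state $h_\ell$ of level $\ell$, put $W(h_\ell)=W^{(\ell)}$. Write $v(h)$ for the value of $h$. At every level $\ell\ge1$, step 5 gives
$$\mathbb E[v(h')\mid h,r,\text{tick}]-v(h)=\sigma(W^{(\ell)})-\big[\sigma(W(h))-\langle W(h),r\rangle\big].\tag{6}$$

Let $x^{(\ell)}$ maximize $\langle W^{(\ell)},x\rangle$ over $X$. Given these points, take independent Bernoulli variables $\zeta_{i,k}$ with means $x^{(i)}_k$, and put
$$C_{\ell,k}=\sum_{i=1}^{\ell}a_i\zeta_{i,k},\qquad\omega^{(\ell)}_k=\mathbb E\,\phi_\ell(C_{\ell-1,k}),\qquad\theta_{\ell,k}=(1-e^{-\iota})W^{(\ell)}_k.$$
The next lemma shows that the backward induction (5) performs the steps of a gradient scheduler with weights $\omega^{(\ell)}$.

**Lemma 1.** *With probability at least $1-\beta$ over $\xi$, the following hold at all levels $\ell\ge1$ and for all $k$.*

*(a) $\langle\omega^{(\ell)},x^{(\ell)}\rangle\ge(1-3\delta)\,\sigma(\omega^{(\ell)})$.*

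*(b) $\theta_{\ell,k}\ge\kappa^N\phi_{\min}$ and $\sigma(W^{(\ell)})-\sigma(W^{(\ell)}-\theta_{\ell,k}e_k)\ge\theta_{\ell,k}(x^{(\ell)}_k-\eta)$.*

*(c) $W(h)\ge0$, $\|W(h)\|_1\le1$ and $\sum_\ell\sigma(W^{(\ell)})\le1$.*

*Proof.* Along each coordinate, $\sigma$ is convex with slopes in $[0,1]$. Hence (5) gives
$$v_\ell(u,k,j)=\kappa\big[(1-y)\,v_{\ell-1}(u,k,j)+y\,v_{\ell-1}(u,k,j+a_\ell)\big],\tag{7}$$
where $y\in[0,1]$ is the secant slope of $\sigma$ between $W^{(\ell)}$ and $W(h)$. If these coincide, take $y=x^{(\ell)}_k$. In particular, $0<v_\ell\le\kappa^\ell$ on nonblank records. This proves the two upper bounds in (c).

The function $v_{\ell-1}$ depends only on the rows of $\xi$ below $\ell$. Condition on those rows and on all entries of row $\ell$ except $\xi_{\ell,k}$. Then $z=\ln W_k^{(\ell)}$ is uniform on an interval of length $\delta$.

Let $f(z)$ be the right derivative of $\sigma$ in coordinate $k$ when that coordinate equals $e^z$. Since $f$ is nondecreasing with values in $[0,1]$,
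$$\mathbb E[f(z+\iota)-f(z-\iota)]\le2\iota/\delta .$$
By Markov's inequality, all $NK$ such differences are at most $\eta$, except with probability $2NK\iota/(\delta\eta)=\beta$. Assume this event. The subgradient $x_k^{(\ell)}$ lies in $[f(z-\iota),f(z+\iota)]$. So does every secant slope from $W^{(\ell)}$ over a displacement of at most $\theta_{\ell,k}$ in coordinate $k$. This proves the second part of (b).

Put $\psi_\ell(u,k,j)=\mathbb E\,\phi_u(j+C_{\ell,k})$. We show by induction that
$$(1-\delta/N)^\ell\le\frac{v_\ell(u,k,j)}{\kappa^\ell\psi_\ell(u,k,j)}\le(1+\delta/N)^\ell.\tag{8}$$
This is clear for $\ell=0$. Assume it for $\ell-1$. By (3) and monotonicity, the displacement $W(h)-W^{(\ell)}$ has size at most $e^\delta\Gamma\kappa^\ell\omega_k^{(\ell)}$. On the other hand,
$$\theta_{\ell,k}\ge0.9\,\iota\cdot\frac{\delta}{K}e^{-\delta}(1-\delta)\kappa^{\ell-1}\omega^{(\ell)}_k\ge1.4\,\Gamma\kappa^\ell\omega^{(\ell)}_k .$$
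So the displacement is at most $\theta_{\ell,k}$. This completes (b) and (c) at level $\ell$, and gives $|y-x_k^{(\ell)}|\le\eta$.

With $\psi_{\ell-1}$ in place of $v_{\ell-1}$ and $x_k^{(\ell)}$ in place of $y$, the bracket in (7) equals $\psi_\ell(u,k,j)$. By (3), restoring $y$ changes it by at most
$$\eta\,\psi_{\ell-1}(u,k,j)\le\eta\Gamma\,\psi_\ell(u,k,j)=(\delta/N)\,\psi_\ell(u,k,j).$$
This proves (8).

By (8), the ratios $W_k^{(\ell)}/\omega_k^{(\ell)}$ lie in a common multiple of $[e^{-\delta}(1-\delta),e^\delta]$. Since $X$ is nonnegative and $e^{-2\delta}(1-\delta)\ge1-3\delta$, part (a) follows. □

We now return to the true dynamics. Call a distribution $\mu$ on triples $(s,h,a)$ *balanced* if
$$\big|\mathbb E_\mu[f(s',h')-f(s,h)]\big|\le p^2\qquad\text{for every }[0,1]\text{-valued }f,\tag{9}$$
where $(s',h')$ is drawn from the underlying MDP. For the long-run frequencies of a stationary policy, the left side is zero.

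**Lemma 2.** *Assume the conclusions of Lemma 1, and let $\bar x=\sum_{\ell=1}^Na_\ell x^{(\ell)}/A$. If $\mu$ is balanced and $\mathbb E_\mu\hat r\ge\hat\rho^*-\gamma$, then $\mathbb E_\mu r_k\ge\bar x_k-6\delta$ for every $k$.*

*Proof.* Let $\mu_\ell$ be the mass of level $\ell$. Applying (9) to the indicator of the levels at least $\ell$ gives $|\mu_\ell/a_\ell-\mu_0|\le p$. The masses sum to one, so
$$\big|\mu_\ell/a_\ell-1/(A+1)\big|\le2p.\tag{10}$$
A tick produces a nonblank record with probability at most $2\delta$. Applying (9) to the indicator of the nonblank states of level $\ell$, and using $A\ge1/\delta$ and $4pA\le\delta$, gives
$$\mu(h_\ell)\ge a_\ell\Big(\frac{1-2\delta}{A+1}-4p\Big)\ge(1-4\delta)\frac{a_\ell}{A}\qquad(1\le\ell\le N).\tag{11}$$

Take any family of weights $w_h\ge0$ with $\|w_h\|_1\le1$. Apply (9) to $H_{w_h}(s)/D$. The memory changes with probability at most $p$, so (1) gives
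$$\mathbb E_\mu\big[\sigma(w_h)-\langle w_h,r\rangle\big]\ge-2pD.\tag{12}$$
For the long-run frequencies of the policy attaining the maximum in (1) with weight $w_h$, the same calculation bounds this expectation above by $pD$.

Now choose $w_h=W(h)/a_\ell$ at levels $\ell\ge1$ and $w_h=0$ at level $0$. Let $\Lambda(\mu)$ be the left side of (12), and let $g=\sum_\ell\sigma(W^{(\ell)})/(A+1)$. A tick at level $0$ changes $v$ by $-\hat r$. Thus (9) with $f=v$, together with (6) and (10), gives
$$|\mathbb E_\mu\hat r+\Lambda(\mu)-g|\le3p.$$
The error is zero for the frequencies of a stationary policy. The greedy policy above therefore shows $\hat\rho^*\ge g-pD$. Consequently $\Lambda(\mu)\le\gamma+4pD$.

Apply (12) once more, after subtracting $\theta_{\ell,k}e_k/a_\ell$ from the weight at the single state $h_\ell$. By Lemma 1(b),
$$\frac{\theta_{\ell,k}}{a_\ell}\,\mathbb E_\mu\big[\mathbf 1\{h=h_\ell\}(r_k-x_k^{(\ell)}+\eta)\big]\ge-\Lambda(\mu)-2pD\ge-2\gamma.$$
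Since $2\gamma/\theta_{\ell,k}\le\delta/A$, we obtain
$$\mathbb E_\mu[\mathbf 1\{h=h_\ell\}r_k]\ge\mu(h_\ell)(x_k^{(\ell)}-\eta)-\delta a_\ell/A.$$
Summing over $\ell$ and using (11) gives $\mathbb E_\mu r_k\ge(1-4\delta)\bar x_k-\eta-\delta\ge\bar x_k-6\delta$. □

### B. From Greedy Steps to Fairness Utilities

It remains to choose scores for which $\bar x$ is fair.

**Theorem 1.** *Let $F$ be regular or max-min, $\varepsilon\in(0,1]$ and $\beta\in(0,1/3]$. For suitable scores, Algorithm 1 has $O(KR^4)$ memory states and $\gamma\ge(\beta\varepsilon/K)^{O(R)}$. For every environment, with probability at least $1-\beta$, every balanced $\mu$ with $\mathbb E_\mu\hat r\ge\hat\rho^*-\gamma$ satisfies $F(\mathbb E_\mu r)\ge F^*-\varepsilon$. In particular, the scheme has margin $\gamma$.*

*Proof.* Both kinds of utility are monotone and 1-Lipschitz in the maximum norm. So Lemma 2 gives $F(\mathbb E_\mu r)\ge F(\bar x)-6\delta$.

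*Regular utilities.* Take $\delta=\varepsilon/18$, $N=\lceil\max(18,4L)/\varepsilon\rceil$ and $a_\ell=\ell$. Let $\phi_1\equiv U'(0)$, and let $\phi_\ell(j)=U'(\min\{1,j/A_{\ell-1}\})$ for $\ell\ge2$. These scores lie in $[1/\Gamma,1]$, so (3) holds.

Put $M_0=0$ and $M_\ell=C_\ell/A_\ell$. Then
$$\omega^{(\ell)}=K\,\mathbb E\nabla F(M_{\ell-1}),\qquad M_\ell=M_{\ell-1}+\frac{a_\ell}{A_\ell}(\zeta_\ell-M_{\ell-1}).$$
Let $\Delta_\ell=F^*-\mathbb EF(M_\ell)$. Independence, Lemma 1(a) and concavity give
$$\mathbb E\langle\nabla F(M_{\ell-1}),\zeta_\ell-M_{\ell-1}\rangle\ge\Delta_{\ell-1}-3\delta.$$
Using $U''\ge-L$ and $a_\ell^2\le2A_\ell$, we get
$$A_\ell\Delta_\ell\le A_{\ell-1}\Delta_{\ell-1}+3\delta a_\ell+L.$$
Hence $\Delta_N\le3\delta+2L/(N+1)$. Jensen's inequality gives $F(\bar x)\ge F^*-\Delta_N$. The total loss is at most $9\delta+2L/(N+1)\le\varepsilon$.

*Max-min utility.* Take $\delta=\varepsilon/11$, $N=\lceil\delta^{-2}\ln K\rceil$, $a_\ell=1$, $\phi_\ell(j)=(1-\delta)^j$ and $\Gamma=2$. Then $\omega_k^{(\ell)}=\prod_{i<\ell}(1-\delta x_k^{(i)})$, and we use this formula also for $\ell=N+1$.

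By Lemma 1(a), each step multiplies $\|\omega^{(\ell)}\|_1$ by at most $1-\delta(1-3\delta)F^*$. Therefore
$$(1-\delta)^{N\bar x_k}\le\omega_k^{(N+1)}\le K\exp\big(-\delta(1-3\delta)F^*N\big).$$
Since $-\ln(1-\delta)\le\delta/(1-\delta)$, this gives $\bar x_k\ge F^*-5\delta$. The total loss is at most $11\delta=\varepsilon$.

In both cases $N=O(R)$, $A\le N^2$ and $\phi_{\min}\ge\min(1/\Gamma,2^{-N})$. The state count and the bound on $\gamma$ follow from (4). □

**Corollary 1.** *Fix $0<\alpha<\infty$ and let $c,\upsilon\in(0,1)$. Consider environments whose α-fair optimum $x^*$ has all entries at least $c$. There is a scheme with $\mathrm{poly}(K,1/c,1/\upsilon)$ states such that, in each of them, with probability at least $1-\beta$, every optimal stationary policy of the underlying MDP has $\|x_\pi-x^*\|_2\le\upsilon$.*

*Proof.* Replace $U_\alpha$ on $[0,c]$ by its second-order Taylor polynomial at $c$, and divide by $\Gamma=(1+\alpha)c^{-\alpha}$. The result is regular with $L=1/c$ and $\lambda=\alpha/\Gamma$. Its gradient at $x^*$ is only rescaled, so $x^*$ is still optimal. Strong concavity gives $F^*-F(x)\ge\lambda\|x-x^*\|_2^2/(2K)$ on $X$. Apply Theorem 1 with $\varepsilon=\lambda\upsilon^2/(2K)$. □

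*Remark 1:* Theorem 1 also applies during learning. By Azuma's inequality and a union bound over indicator functions $f$, the empirical frequencies of any learner are balanced with probability $1-\beta$ once $T\ge C p^{-4}(|\mathcal S|n+\ln(1/\beta))$, for an absolute constant $C$. So an unmodified learner whose regret on the underlying MDP is at most $\gamma T$ obtains utility at least $F^*-\varepsilon$ on its own trajectory.

## V. Limits in Wireless Network Scheduling

We now show that no scheme has a substantially better margin.

Consider $d$ cells with $q$ users each, so that $K=qd$. A *schedule* $z\in\mathbb Z_q^d$ selects one user in each cell. Selected users receive reward $1$ and the others receive $0$. A nonempty set $Z$ of feasible schedules defines an environment with one state. For a fixed adjuster with $n$ states, write $\hat\rho^*(Z)$ for the optimal adjusted reward. It is nondecreasing in $Z$.

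If $Z$ contains the $q$ cyclic shifts $z+i\mathbf 1$ of some schedule, then every user can receive $1/q$. The total rate is always $d$, so this allocation is optimal for every regular utility and for α-fairness with any $\alpha\in(0,\infty]$. We will hide such shifts among unfair schedules.

### A. Schedules That the Adjusted Reward Cannot Detect

Let $B(z,\varrho)$ be the Hamming ball of radius $\varrho$ around $z$. We use the following concentration inequality [24, Prop. 2.1.1]. If $E$ contains at least half of $\mathbb Z_q^d$ and $z$ is uniform, then
$$\Pr[\mathrm{dist}(z,E)>b]\le2e^{-b^2/d}.\tag{13}$$
For $\psi:\mathbb Z_q^d\to\mathbb R\cup\{-\infty\}$, let $\mathrm{med}_\varrho\psi$ be the lower median of $\max_{B(z,\varrho)}\psi$ for uniform $z$.

**Lemma 3.** *For uniform $z$ and integers $\varrho\ge0$, $b\ge1$, each of the two inequalities*
$$\max_{B(z,\varrho)}\psi\ \le\ \mathrm{med}_{\varrho+b}\psi\ \le\ \max_{B(z,\varrho+2b)}\psi$$
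*fails with probability at most $2e^{-b^2/d}$.*

*Proof.* If $\mathrm{dist}(z,z')\le b$, then $B(z,\varrho)\subseteq B(z',\varrho+b)\subseteq B(z,\varrho+2b)$. Apply (13) to the set of $z'$ for which $\max_{B(z',\varrho+b)}\psi$ is at most the median. Then apply it to the set for which that maximum is at least the median. □

The next lemma says that, to any adjuster, one slightly larger ball is as valuable as many balls together.

**Lemma 4.** *Let $Y$ be a fixed, possibly empty, set of schedules. Let $z,z_1,\dots,z_m$ each be uniform, with any dependence among them. Then*
$$\mathbb E\,\hat\rho^*\Big(Y\cup\bigcup_{i=1}^mB(z_i,\varrho)\Big)\le\mathbb E\,\hat\rho^*\big(Y\cup B(z,\varrho+2b)\big)+2(m+1)ne^{-b^2/d}.$$

*Proof.* Fix a discount factor $\vartheta<1$, and identify each schedule with its reward vector. For $V\in\mathbb R^n$ put
$$\psi_{h,V}(y)=(1-\vartheta)\hat r(h,y)+\vartheta\sum_{h'}Q(h'|h,y)V(h').$$
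The Bellman operator of an environment $Z$ is $(\mathcal T_ZV)(h)=\max_Z\psi_{h,V}$. Its fixed point $V_Z$ lies in $[0,1]^n$. Define also
$$(\mathcal TV)(h)=\max\Big\{\max_Y\psi_{h,V},\ \mathrm{med}_{\varrho+b}\psi_{h,V}\Big\}.$$
The median is monotone and commutes with adding constants. So $\mathcal T$ is a contraction, and its fixed point $V^\circ$ does not depend on the random centers.

Call the environments on the left and right of the claim $Z_1$ and $Z_2$. Apply Lemma 3 to the $n$ fixed functions $\psi_{h,V^\circ}$ and the $m+1$ centers. Except with probability $2(m+1)ne^{-b^2/d}$,
$$\mathcal T_{Z_1}V^\circ\le V^\circ\le\mathcal T_{Z_2}V^\circ .$$
Iterating these monotone operators gives $V_{Z_1}\le V^\circ\le V_{Z_2}$.

Take expectations at the initial memory state and let $\vartheta\to1$. In a finite MDP, the normalized discounted optimal value converges to the optimal average reward [23]. □

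We now iterate this comparison. Fix integers $b,N\ge1$ and $J\ge2$. Let $z_1,\dots,z_{N+1}$ be independent and uniform, and let $z_{N+2},\dots,z_{N+q}$ be the other cyclic shifts of $z_{N+1}$. Independently, for $j=1,\dots,N$, draw $\varrho_j$ uniformly from
$$\{2b((N-j)J+i):0\le i<J\}.$$
All radii are at most $2bJN$. Put $Y_0=\emptyset$ and
$$Y_j=\bigcup_{i\le j}B(z_i,\varrho_i),\qquad Z_j=Y_j\cup\bigcup_{i=j+1}^{N+q}B(z_i,\varrho_j).$$
The environment $Z_N$ admits the equal allocation. Its subset $Y_N$ consists of only $N$ balls.

**Lemma 5.** *For every adjuster with $n$ states,*
$$\mathbb E\big[\hat\rho^*(Z_N)-\hat\rho^*(Y_N)\big]\le J^{-N}+4(N+q+1)ne^{-b^2/d}.\tag{14}$$

*Proof.* Let $\Delta_0=1$, $\Delta_j=\mathbb E[\hat\rho^*(Z_j)-\hat\rho^*(Y_j)]$ and $\tau=2(N+q+1)ne^{-b^2/d}$. Condition on the centers and radii with index below $j$, and put
$$f(\varrho)=\mathbb E_{z_j}\,\hat\rho^*\big(Y_{j-1}\cup B(z_j,\varrho)\big).$$
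Given also $\varrho_j$, Lemma 4 bounds the expected gap at stage $j$ by $f(\varrho_j+2b)-f(\varrho_j)+\tau$. The average over the $J$ values of $\varrho_j$ telescopes to
$$\frac{f\big(2b(N-j+1)J\big)-f\big(2b(N-j)J\big)}{J}+\tau .$$

For $j=1$ the numerator is at most $1$. For $j>1$ both radii are at most $\varrho_{j-1}$, so both environments lie between $Y_{j-1}$ and $Z_{j-1}$. Hence $\Delta_j\le\Delta_{j-1}/J+\tau$ in all cases, and $\Delta_N\le J^{-N}+2\tau$. □

### B. The Optimal Margin

**Theorem 2.** *Fix a regular or max-min utility and $\nu\in(0,1)$. There are $c,\varepsilon_0>0$ such that the following holds for all large even $K$ and all $K^{-\nu/40}\le\varepsilon\le\varepsilon_0$. Every scheme with at most $\exp(K^{1-\nu})$ memory states has margin at most $K^{-cR}$ at accuracy $\varepsilon$. With Theorem 1, the best margin of such schemes is therefore $K^{-\Theta(R)}$.*

*Proof.* Let $q=2$, $G=K^{\nu/40}$, $J=\lceil G\rceil$ and $b=\lceil K/G^{10}\rceil$. Choose
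$$N=\Big\lfloor\frac{\lambda}{10\varepsilon}\Big\rfloor\ \ \text{(regular)},\qquad N=\Big\lfloor\frac{\ln G}{36\varepsilon^2}\Big\rfloor\ \ \text{(max-min)}.$$
For small $\varepsilon_0$ and large $K$, we have $N=\Theta(R)$ and $N+1\le G^3$. All radii are then at most $8K/G^6$. Since $b^2/d\ge2K^{1-\nu/2}$, the right side of (14) is at most $2J^{-N}$.

Fix an adjuster, and let $\pi$ be an optimal stationary policy for $Y_N$. By Markov's inequality, with probability at least $0.9$, it is within $20J^{-N}$ of optimal in $Z_N$. Its reward vector $x_\pi$ lies in the convex hull of $Y_N$, while $Z_N$ has $F^*=F(\frac12\mathbf 1)$. We claim that, with probability $1-o(1)$, every point of this hull has utility below $F^*-\varepsilon$.

*Regular utilities.* Let $y_i$ be the reward vector of $z_i$ minus $\frac12\mathbf 1$. Then $\langle y_i,\mathbf 1\rangle=0$ and $\|y_i\|_2^2=K/4$. By Hoeffding's inequality, with probability $1-o(1)$, we have $|\langle y_i,y_j\rangle|\le K^{3/4}$ for all distinct $i,j\le N$. Every convex combination $y$ of $y_1,\dots,y_N$ then satisfies
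$$\|y\|_2^2/K\ge1/(4N)-K^{-1/4}.$$
Each point $x$ of the hull is within $\ell_1$ distance $16K/G^6$ of some $\frac12\mathbf 1+y$. Since $U''\le-\lambda$ and $N\le G$,
$$F^*-F(x)\ge\frac\lambda2\Big(\frac1{4N}-K^{-1/4}\Big)-\frac{16}{G^6}>\frac{\lambda}{10N}\ge\varepsilon .$$

*Max-min utility.* Let $I$ be the set of cells whose first user is selected by at most $(\frac12-2\varepsilon)N$ of $z_1,\dots,z_N$. We use the standard bound
$$2^{-N}\binom Nj\ge\frac{\exp\big(-4N(\frac12-\frac jN)^2\big)}{N+1}.$$
Take $j=\lfloor(\frac12-2\varepsilon)N\rfloor$ and note that $N\ge1/\varepsilon$. Each cell then lies in $I$ independently with probability at least $e^{-36\varepsilon^2N}/(N+1)\ge G^{-4}$. So $|I|\ge K/(4G^4)$ with probability $1-o(1)$.

Given $I$, the cells remain independent. By symmetry in $i$, each $z_i$ selects the first user of a cell in $I$ with probability at most $\frac12-2\varepsilon$. Hoeffding's inequality shows that each of $z_1,\dots,z_N$ serves at most a fraction $\frac12-\frac32\varepsilon$ of these users, except with probability $Ne^{-|I|\varepsilon^2/2}=o(1)$.

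Moving within a ball changes this fraction by at most $32/G^2<\varepsilon/2$. Thus every point of the hull gives these users an average below $\frac12-\varepsilon$. This proves the claim.

For every adjuster, (2) therefore fails for $\gamma=20J^{-N}$ with probability at least $0.8$ over $Z_N$. By averaging, for every scheme there is one environment in which it fails with probability at least $0.8$. Finally, $20J^{-N}\le K^{-cR}$ for a suitable $c$. □

### C. Starvation

With many users per cell, the failure is much larger than a small loss of utility. Say that a policy *$\chi$-starves* the network if at least $(1-\chi)K$ users receive less than $\chi/q$, that is, less than a fraction $\chi$ of their fair share.

**Theorem 3.** *Fix $\chi\in(0,1)$ and let $K$ be large. For every scheme as below, there is a scheduling environment admitting the equal allocation in which the stated event has probability at least $0.9$.*

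*(a) Let $K=q^4$, and let the scheme have at most $\exp(\chi^2K^{1/4}/50)$ states. Then some policy within $\exp(-\chi^2K^{1/4}/50)$ of optimal $\chi$-starves the network.*

*(b) Let $q=\lceil2/\chi\rceil$ divide $K$. Let the scheme have at most $\exp(\chi^5K/150)$ states and deterministic memory updates. Then some exactly optimal policy $\chi$-starves the network.*

*Proof.* Suppose a policy uses only schedules from at most $\chi q/2$ balls, each of radius at most $\chi^2d/2$. The centers serve at most $\chi K/2$ users. The other users share a total rate of at most $\chi^2d/2$, so at most $\chi K/2$ of them reach $\chi/q$. Such a policy $\chi$-starves the network.

As in Theorem 2, it suffices to treat a fixed adjuster and a random environment.

(a) Here $d=q^3$. Take $J=2$, $N=\lfloor\chi q/2\rfloor$ and $b=\lfloor\chi d/(4q)\rfloor$. The radii are at most $4bN\le\chi^2d/2$, so an optimal policy for $Y_N$ $\chi$-starves the network.

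For large $q$ we have $b^2/d\ge\chi^2q/20$. Ten times the right side of (14) is then at most $e^{-\chi^2q/50}$. By Markov's inequality, this policy has the required gap in $Z_N$ with probability at least $0.9$.

(b) Take $b=\lfloor\chi^2d/4\rfloor$ and uniform $z,z'$. Let the environment consist of $B(z,2b)$ and the cyclic shifts of $z'$. For each pair of memory states, put $\psi_{h,h'}(y)=\hat r(h,y)$ if schedule $y$ moves $h$ to $h'$, and $\psi_{h,h'}(y)=-\infty$ otherwise.

Apply Lemma 3 with $\varrho=0$ to these $n^2$ functions. Since $b^2/d\ge\chi^5K/60$ for large $K$, the total failure probability is $2(q+1)n^2e^{-b^2/d}=o(1)$. Outside this event, every shift of $z'$ can be replaced, in every memory state, by a schedule in $B(z,2b)$ with the same next state and at least the same payment. So some optimal policy uses only this one ball. □

*Remark 2:* These costs disappear for policies that ignore $h$. Let $F$ be regular. Consider policies $\pi(a|s)$ with $\sum_{t\ge0}\max_s|\mathbb E_s r_{k,t}-x_{\pi,k}|\le t_{\rm mix}$ for all $k$.

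Let ticks occur with probability $p$ per step. The adjuster picks a uniform user $k$ and adds a Bernoulli$(r_k)$ sample to a counter $j$ at each of $N$ ticks. It then pays $U(j/N)-U(0)$ per step until the next tick, and repeats. Each sample has conditional mean within $pt_{\rm mix}$ of $x_{\pi,k}$, so
$$\big|(N+1)\hat\rho_\pi+U(0)-F(x_\pi)\big|\le pt_{\rm mix}+1/(2\sqrt N).$$
With $N=\Theta(\varepsilon^{-2})$ and small $p$, this gives $O(K/\varepsilon^4)$ states and margin $\Omega(\varepsilon^3)$ within this policy class. The resulting problem is partially observed, so guarantees for standard MDPs no longer apply to it directly.

*Remark 3:* The lower bounds remain valid if the adjuster offers the learner finitely many auxiliary actions: maximize over them in the definition of $\psi$. The hard environments are easy to optimize directly, since a weighted sum is maximized over a Hamming ball by sorting. They do have exponentially many schedules, as joint action spaces usually do. The bounds therefore do not restrict reformulations whose size may grow polynomially with $|\mathcal S||\mathcal A|$.

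## VI. Conclusions

We determined the cost of turning fairness into a standard MDP by adjusting rewards with a statistic of the past. The optimal margin is $K^{-\Theta(1/\varepsilon)}$ for regular utilities and $K^{-\Theta(\varepsilon^{-2}\log K)}$ for max-min fairness. A time-reversed multiplicative adjustment attains it with logarithmically many bits, and $K^{0.99}$ bits do no better.

A general method that is polynomial in both $K$ and $1/\varepsilon$ must therefore leave this model, for example by hiding the statistic from the policy or by changing the reward during learning. The constants in the exponents, and the best power of $K$ in Theorem 3(a), remain open.
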